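# An index method with dual Lipschitz constant estimates and fixed parameters that converges on an open dense set of problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence theorem of Strongin, Barkalov and Bevzuk for the index method with dual estimates assumes that the adaptive estimates of the unknown Lipschitz constants become large enough. This cannot be checked during the search. We prove that an assumption of this kind holds automatically outside a nowhere dense set of problems. We use a self-similar Hilbert-type curve and fixed positive reserves, and make one change to the method: all constraint values already computed enter the estimates. Let the global reliability parameters exceed $2^{2-1/N}$, where $N$ is the dimension; the value 4 always suffices. Consider, in the uniform metric, the problems that have an $\epsilon$-reserved solution and obey given Lipschitz bounds, which the method does not know. On an open dense set of them, every limit point of the trials is feasible and no worse than the $\epsilon$-reserved solution. On a residual set, the whole trial sequence converges and the estimates tend to the exact Hölder constants. Without constraints, no change to the method is needed. Examples show that with constraints the change cannot be omitted, and that the bound on the parameters cannot be lowered below 2, so it is optimal for $N=1$.

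## 1 Introduction

This paper deals with multiextremal problems whose objective and constraints are Lipschitzian "black boxes", possibly defined on only a part of the search domain. The index method [12] reduces such a problem to one dimension by a Peano curve and checks the constraints one at a time. Each unknown constant is replaced by $r_\nu\mu_\nu$, where $\mu_\nu$ is the largest divided difference observed and $r_\nu$ is a reliability parameter.

Strongin, Barkalov and Bevzuk [11] accelerated the method by using two parameters $r_\nu^{glob}>r_\nu^{loc}>1$ for each function. Their main theorem says that all limit points of the trials are feasible and no worse than the $\epsilon$-reserved solution, provided that eventually

$$r_\nu^{glob}\mu_\nu>2^{3-1/N}L_\nu\sqrt{N+3},\qquad 1\le \nu\le m+1. \tag{1}$$

Here $N$ is the dimension, $m$ is the number of constraints, and $L_\nu$ are the Lipschitz constants. The left side of (1) depends on the run and the right side is unknown. Thus the theorem does not say which parameters to use.

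Earlier work meets this difficulty in three ways.

- The constant may be assumed known. Instance-dependent complexity bounds are then available [1,13].
- The trials may be made everywhere dense, as in DIRECT [6] and AdaLIPO [7]. The limit points then no longer identify the solutions.
- Condition (1) may be localized. For a method with local tuning, Sergeyev, Pugliese and Famularo [9] need an adequate estimate only on the interval containing a solution. They suggest $r>2^{2-1/N}$ as a starting choice, since it would suffice if the estimate were exact. The value they prove sufficient depends on the problem.

There are also negative results. Hansen, Jaumard and Lu [5] showed that a multiple of the largest observed slope can miss the optimum, however large the multiple. Stephens and Baritompa [10] proved general impossibility theorems for methods without global information. So (1) cannot be dropped for all problems, and the question is how large the set of exceptions is.

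We prove that it is nowhere dense, in the uniform metric, in every class with prescribed Lipschitz bounds. The condition replacing (1) is

$$r_\nu^{glob}>r_*:=2^{2-1/N},\qquad 1\le\nu\le m+1, \tag{2}$$

which involves only the parameters. The result assumes a self-similar curve, fixed positive reserves, and the existence of an $\epsilon$-reserved solution. If there are constraints, their estimates must use all the values computed, which costs no additional evaluations.

Baire category has been used to study optimization processes before [8]. It is also known that a typical Lipschitz mapping has the largest permitted constant [2], and we borrow from that theory the device of flattening a function on a ball and inserting a steep piece there (see [3]). The additional task here is to make the method *observe* the steep piece. It stops sampling most of the domain, its trial points move when the problem is perturbed, and only special pairs of points on the curve reveal the full Hölder constant. We know of no earlier result of this kind for methods with adaptive Lipschitz estimates.

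Section 2 describes the problems and the curve. Section 3 gives the algorithm and a convergence theorem for an individual problem. Section 4 proves the main result, Theorem 2. Section 5 shows its limits by examples, and Section 6 contains concluding remarks.

## 2 Problem Classes, Index Scheme and Dimensionality Reduction

Let $D=[0,1]^N$ and $m\ge0$. Consider the problem

$$\min\{\varphi(y):\ y\in D,\ g_\nu(y)\le0,\ 1\le\nu\le m\},$$

and write $g_{m+1}=\varphi$. As in [11], partially defined functions are assumed to have Lipschitzian extensions to $D$, and we work with these extensions.

For positive $L=(L_1,\dots,L_{m+1})$, let $\mathcal P$ be the set of all $g=(g_1,\dots,g_{m+1})$ with $g_\nu$ being $L_\nu$-Lipschitz on $D$. It is a complete metric space with the distance

$$\|g-h\|=\max_\nu\max_{y\in D}|g_\nu(y)-h_\nu(y)|.$$

A set is *residual* if its complement is a countable union of nowhere dense sets. In a complete space, residual sets are dense.

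Fix reserves $\epsilon_1,\dots,\epsilon_m>0$. Let $\mathcal P_\epsilon$ consist of the problems for which the system $g_\nu(y)\le-\epsilon_\nu$, $1\le\nu\le m$, is solvable. A minimizer $y_\epsilon$ of $\varphi$ subject to this system is an *$\epsilon$-reserved solution*. The set of feasible points with $\varphi(y)\le\varphi(y_\epsilon)$ is denoted by $Y_\epsilon$. The set $\mathcal P_\epsilon$ is closed. Subtracting small constants from the constraints shows that it is the closure of its interior. For $m=0$ we have $\mathcal P_\epsilon=\mathcal P$, and $Y_\epsilon$ is the set of global minimizers.

We use a continuous curve $y:[0,1]\to D$ of Hilbert type, in the following sense. Call $[j2^{-Nn},(j+1)2^{-Nn}]$ a *segment of level $n$*. For each $n$, these segments are mapped onto the $2^{Nn}$ different dyadic cubes of edge $2^{-n}$. For each such segment $I$ there is an affine bijection $T_I:[0,1]\to I$ with

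$$\|y(T_Ix)-y(T_Ix')\|=2^{-n}\|y(x)-y(x')\|.$$

For $N=1$ we take $y(x)=x$. Put

$$\kappa(x,x')=\frac{\|y(x)-y(x')\|}{|x-x'|^{1/N}},\qquad H=\sup_{x\ne x'}\kappa(x,x').$$

The maps $T_I$ preserve $\kappa$, and $1\le H\le2\sqrt{N+3}$ (see [12]). The least Hölder constant $K_\nu$ of $g_\nu(y(x))$ with exponent $1/N$ satisfies $K_\nu\le HL_\nu$. A point of $D$ lies in at most $2^N$ cubes of each level, so it has at most $2^N$ preimages.

A *trial* at $x$ computes $g_1(y(x)),g_2(y(x)),\dots$ until a constraint is violated or the objective has been computed. The number $\nu(x)$ of the last function computed is the *index* of $x$, and $g_{\nu(x)}(y(x))$ is the *value* of the trial.

## 3 Index Algorithm with Dual Estimates

Write $r_\nu=r_\nu^{glob}$ and $s_\nu=r_\nu^{loc}$, where $r_\nu\ge s_\nu>1$. Equality gives the index algorithm with a single estimate. Put

$$\rho_\nu=\left(\frac{1-1/r_\nu}{1-1/s_\nu}\right)^2,\qquad \rho=\max_\nu\rho_\nu,\qquad \gamma=\min_\nu\frac{1-1/s_\nu}{2}.$$

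The first point $x^1\in(0,1)$ is fixed. Iteration $k$ starts from $k$ trials and proceeds as follows.

**Step 1.** Order the trial points as $0=x_0<x_1<\dots<x_k<x_{k+1}=1$, and let $z_i$ be the value at $x_i$. The points 0 and 1 have index 0. The index of an interval $[x_{i-1},x_i]$ is the larger of the indices of its ends. Let $M$ be the largest index of a trial.

**Step 2.** For each $\nu$, let $\hat\mu_\nu$ be the maximum of

$$\frac{|g_\nu(y(x_i))-g_\nu(y(x_j))|}{|x_i-x_j|^{1/N}}$$

over one of the following sets of pairs of distinct trial points:

- those with $\nu(x_i)=\nu(x_j)=\nu$, which gives the algorithm IA-DL of [11];
- those with $\nu(x_i),\nu(x_j)\ge\nu$, which gives the algorithm that we call IA-DL$^+$.

An empty maximum is zero. Set $\mu_\nu=\hat\mu_\nu$ if $\hat\mu_\nu>0$, and $\mu_\nu=1$ otherwise.

**Step 3.** Set $z_\nu^*=-\epsilon_\nu$ for $\nu<M$. Let $z_M^*$, the *record*, be the least value of a trial of index $M$.

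**Step 4.** For an interval of index $\nu$, put $\Delta_i=(x_i-x_{i-1})^{1/N}$. If both ends have index $\nu$, define

$$R_r(i)=\Delta_i+\frac{(z_i-z_{i-1})^2}{r^2\mu_\nu^2\Delta_i}-2\frac{z_i+z_{i-1}-2z_\nu^*}{r\mu_\nu},\qquad R(i)=\max\{R_{r_\nu}(i),\rho_\nu R_{s_\nu}(i)\}.$$

If only one end has index $\nu$, and $z$ is its value, define

$$R_r(i)=2\Delta_i-4\frac{z-z_\nu^*}{r\mu_\nu},\qquad R(i)=\max\{R_{r_\nu}(i),R_{s_\nu}(i)\}.$$

**Step 5.** Select the leftmost interval $[x_{t-1},x_t]$ with the largest characteristic $R(t)$.

**Step 6.** If its ends have different indices, let $x^{k+1}$ be its midpoint. Otherwise let

$$x^{k+1}=\frac{x_t+x_{t-1}}2-\frac{\operatorname{sign}(z_t-z_{t-1})}{2r}\left(\frac{|z_t-z_{t-1}|}{\mu_\nu}\right)^N, \tag{3}$$

where $r=s_\nu$ if $\rho_\nu R_{s_\nu}(t)>R_{r_\nu}(t)$, and $r=r_\nu$ otherwise.

The sign in (3) follows [9]. With the opposite sign, printed in [11], the only change below is that the segment $I_n$ in Statement 6 is placed to the right of $q_p$.

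We study infinite runs and write $y^k=y(x^k)$. A superscript $k$ marks the iteration, and $R^k$ is the largest characteristic at iteration $k$. The sequences $M^k$ and $\hat\mu_\nu^k\le K_\nu$ are nondecreasing. Hence the limits $M^\infty$, $\hat\mu_\nu^\infty$ and $\mu_\nu^\infty>0$ exist, and $\mu_\nu^k\le\max\{1,HL_\nu\}$. Unless one algorithm is named, assertions apply to both.

**Statement 1.** Every run has the following properties.

(a) Each part of a divided interval has at least $\gamma$ times its length. For $a>0$, at most $1/(\gamma a^N)$ iterations have $\Delta_t\ge a$.

(b) We have $0<R^k\le2\rho\Delta_t$. In particular, $R^k\to0$.

(c) The number of iterations that select an interval of index less than $M^k$ is bounded uniformly on $\mathcal P$.

(d) Every limit point of $\{y^k\}$ is a limit of images of trials of index $M^\infty$ whose values tend to the limit of the records.

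*Proof.* Since $|z_t-z_{t-1}|\le\mu_\nu\Delta_t$ in (3), the first assertion of (a) holds. The points created at iterations with $\Delta_t\ge a$ are therefore at distance at least $\gamma a^N$ from each other and from 0. This gives the second assertion.

For an interval with both ends of index $\nu$, put

$$P=\frac{z_i+z_{i-1}-2z_\nu^*}{\mu_\nu},\qquad Q=\frac{|z_i-z_{i-1}|}{\mu_\nu}\le\min\{P,\Delta_i\}.$$

Then $R_r(i)=\Delta_i+Q^2/(r^2\Delta_i)-2P/r$ is nondecreasing in $r>1$ and is at most $\Delta_i-P/r$. Hence, for intervals of either kind,

$$R_{s_\nu}(i)\le R_{r_\nu}(i)\le2\Delta_i-\frac{z-z_\nu^*}{r_\nu\mu_\nu},$$

where $z$ is the value at any end of index $\nu$.

An interval adjacent to a record point has $R_r(i)=2\Delta_i$ or $R_r(i)=\Delta_i(1-Q/(r\Delta_i))^2$. So $R^k>0$. It follows that $R_{r_\nu}(t)>0$ and $R^k\le\rho R_{r_\nu}(t)$. This proves (b), and shows that the selected interval satisfies

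$$0\le z-z_\nu^*<2r_\nu\mu_\nu\Delta_t. \tag{4}$$

If $\nu<M^k$, then $z-z_\nu^*>\epsilon_\nu$, so (4) and (a) give (c). Finally, from some iteration on, the selected interval has index $M^\infty$, and $\Delta_t\to0$. Applying (4) to an end of this index gives (d). ∎

The next inequality is the standard tool for information algorithms [9,12].

**Statement 2.** Let $x$ belong to an interval $[x_{i-1},x_i]$ of index $\nu$. Suppose that its ends of index $\nu$ satisfy $z_j\le\zeta+K|x_j-x|^{1/N}$, where $0\le r_*K\le r_\nu\mu_\nu$. Then

$$R(i)\ge\left(1-\frac{r_*K}{r_\nu\mu_\nu}\right)\Delta_i+4\frac{z_\nu^*-\zeta}{r_\nu\mu_\nu}.$$

*Proof.* If both ends have index $\nu$, concavity gives $z_i+z_{i-1}\le2\zeta+2^{1-1/N}K\Delta_i$. Substitute this in $R_{r_\nu}(i)$ and drop the quadratic term. Otherwise, $z\le\zeta+K\Delta_i$ gives the same bound with the coefficient $2(1-2K/(r_\nu\mu_\nu))$ of $\Delta_i$. This is at least the stated coefficient, since $r_*\ge2$. ∎

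Let $\varphi_k^*$ be the best objective value among the feasible points of the first $k$ trials. We say that a problem in $\mathcal P_\epsilon$ is *solved* if a feasible trial occurs and every limit point $\bar y$ of $\{y^k\}$ satisfies

$$\bar y\in Y_\epsilon,\qquad \varphi(\bar y)=\lim_k\varphi_k^*.$$

This is the conclusion of the main theorem of [11].

**Theorem 1.** Let $g\in\mathcal P_\epsilon$, and suppose that the run satisfies

$$r_\nu\mu_\nu^\infty>r_*K_\nu,\qquad 1\le\nu\le M^\infty. \tag{5}$$

Then the problem is solved, and $\varphi_k^*\le\varphi(y_\epsilon)+O(k^{-1/N})$.

*Proof.* Take an interval containing a preimage of $y_\epsilon$, and let $\nu$ be its index. By Statement 2 there is $c>0$ such that, for large $k$,

$$R^k\ge c\Delta_i+4\frac{z_\nu^*-g_\nu(y_\epsilon)}{r_\nu\mu_\nu}.$$

If $\nu\le m$, the last term is nonnegative. Also $HL_\nu\Delta_i>\epsilon_\nu$, because $g_\nu$ is positive at an end of the interval. Since $R^k\to0$, we must have $\nu=m+1$ for large $k$. Then $\varphi_k^*-\varphi(y_\epsilon)\le O(R^k)$.

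By Statement 1(a,b), some iteration $j$ between $k/2$ and $k$ has $R^j=O(k^{-1/N})$. As $\varphi_k^*$ is nonincreasing, the rate follows. Statement 1(d) and continuity give the assertion about limit points. ∎

**Note 1.** Condition (1), imposed on the run of the dual algorithm itself, implies (5). So Theorem 1 contains the convergence theorem of [11] read in this way. Its proof is the classical one. The new work is to show that (5) need not be assumed.

**Note 2.** For the planar Hilbert curve, $H=\sqrt6$ [4]. A computed estimate $\hat\mu_\nu\le HL_\nu$ can then satisfy (1) only if $r_\nu>2^{5/2}\sqrt{5/6}>5.16$. This excludes the value 4.1 used in experiments in [11]. Condition (2) admits that value in every dimension.

## 4 Convergence without Assumptions on the Estimates

The *protocol* $\Pi_k(g)$ lists the first $k$ trial points, their indices, all function values computed at them, and the estimates $\mu_\nu^j$, $j\le k$. Protocols converge if the indices eventually stay fixed and the other entries converge. A problem *agrees* with a protocol, or with a limit of protocols, if it takes the listed function values at the images of the listed points.

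We write $a_+=\max\{a,0\}$, and $\operatorname{med}$ for the middle one of three numbers, applied componentwise to problems. The median of three $L_\nu$-Lipschitz functions is $L_\nu$-Lipschitz.

**Statement 3.** For each $k$ there is an open dense set $\mathcal G_k\subset\mathcal P$ on which $\Pi_k$ is continuous and $g_\nu(y^j)\ne0$ for all $\nu\le m$, $j\le k$.

*Proof.* The sign of a continuous function is locally constant outside the boundary of its zero set, and this boundary is nowhere dense. Suppose that $x^1,\dots,x^k$ depend continuously on $g$ on an open dense set, which is true for $k=1$. Apply the observation first to the functions $g\mapsto g_\nu(y^j)$, and then to the $\hat\mu_\nu^j$. We obtain an open dense set $\mathcal G_k$ on which their signs are locally constant and $\Pi_k$ is continuous.

Next apply it to the differences compared in Steps 5 and 6. The selected interval and parameter become locally constant. Thus $x^{k+1}$ is continuous on an open dense set, and the induction continues.

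Suppose that $g_\nu(y^j)=0$ for some $g\in\mathcal G_k$ and $\nu\le m$, with $j\le k$ least. Replace $g$ by $(1-\tau)g$ with a small $\tau>0$, which preserves all these signs. The point $y^j$ differs from the earlier images, since $g_\nu$ is nonzero at them. We can therefore add to $g_\nu$ a small Lipschitz function that is positive at $y^j$ and zero at the earlier images, without leaving $\mathcal P$. The points $x^1,\dots,x^j$ do not move, but a sign changes. This contradicts local constancy. ∎

The set $\mathcal G=\bigcap_k\mathcal G_k$ is residual. The next statement lets us change a problem away from its trial points while keeping the beginning of its run.

**Statement 4.** Let $g^i\in\mathcal G_k$ and $\Pi_k(g^i)\to\Pi$. Let $h\in\mathcal P$ agree with $\Pi$, and let $\mathcal S\subset\mathcal P$ be dense in a neighborhood of $h$. Then there are $f^i\in\mathcal S$ with $f^i\to h$ and $\Pi_k(f^i)\to\Pi$.

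*Proof.* Choose $\tau_i\to0$ such that $|g_\nu^i-h_\nu|<\tau_i$ wherever $g_\nu^i$ is computed in the first $k$ trials. Put

$$\bar g^i=\operatorname{med}(h-\tau_i,\ g^i,\ h+\tau_i).$$

Then $\bar g^i\to h$, and $\bar g_\nu^i=g_\nu^i$ in neighborhoods of those points.

Fix $i$, let $f\to\bar g^i$ in $\mathcal P$, and put

$$f'=\operatorname{med}\big(g^i-\|f-\bar g^i\|,\ f,\ g^i+\|f-\bar g^i\|\big).$$

Then $f'\to g^i$, so $\Pi_k(f')\to\Pi_k(g^i)$. Also $f'_\nu=f_\nu$ in the neighborhoods just mentioned. Eventually all computations in the first $k$ trials for $f'$ take place in these neighborhoods, so $\Pi_k(f)=\Pi_k(f')$ by induction over the trials. It remains to take $f^i\in\mathcal S$ sufficiently close to $\bar g^i$, for all large $i$. ∎

**Statement 5.** Let $U_0\subset\mathcal P$ be nonempty and open, and let $0<\eta<1$. There are a nonempty open $U\subset U_0$ and numbers $k_0$, $M$, $\bar\mu>0$ with the following property. For every $g\in U\cap\mathcal G$ and $k\ge k_0$, we have $M^k=M$, the selected interval has index $M$, and

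$$(1-\eta)\bar\mu\le\mu_M^k\le\bar\mu. \tag{6}$$

*Proof.* Let $n^k$ count the iterations $j<k$ that select an interval of index less than $M^j$. The integers $M^k$ and $n^k$ are nondecreasing in $k$, locally constant on $\mathcal G_k$, and uniformly bounded by Statement 1(c). Choose $g\in U_0\cap\mathcal G$ and $k'$ maximizing $M^{k'}+n^{k'}$. Take a neighborhood $U_1\subset U_0$ of $g$ on which both numbers are constant. Neither can grow later for a problem in $U_1\cap\mathcal G$. Put $M=M^{k'}$.

Let $\bar\mu$ be the supremum of $\hat\mu_M^\infty$ on $U_1\cap\mathcal G$. If it is positive, then $\hat\mu_M^{k_0}>(1-\eta)\bar\mu$ for some $k_0\ge k'$ and some problem in this set. The inequality persists on a neighborhood $U\subset U_1$ of that problem, and (6) follows. If the supremum is zero, take $\bar\mu=1$, $U=U_1$ and $k_0=k'$. ∎

Call an index $\nu$ *tracked* if $\nu\le M^\infty$ in the case of IA-DL$^+$, and if $\nu=M^\infty$ in the case of IA-DL. Thus every pair of trials of index $M^\infty$ enters the estimates for all tracked indices.

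For $0<\alpha<1$, let $\mathcal S_\alpha$ consist of the problems in $\mathcal G$ for which at least one of the following holds:

- $\hat\mu_\nu^\infty\le\alpha HL_\nu$ for some tracked $\nu$;
- the set of limit points of $\{y^k\}$ has diameter at least $1-\alpha$.

**Statement 6.** Under condition (2), each $\mathcal S_\alpha$ is nowhere dense in $\mathcal P$.

The idea is to produce two trials near points $u,v$ with $\kappa(u,v)$ close to $H$. A low bump steers one trial to $v$ through the shift in (3). The point $u$ is the bottom of a small cone, and the method approaches it by itself.

*Proof.* Fix $\beta$ with $1<\beta<\min_\nu r_\nu/r_*$. Choose $u_0\in[0,1]$ and a closed interval $V_0\subset[0,1]\setminus\{u_0\}$ of length $\theta>0$ such that

$$\kappa(u_0,v)>H\max\{\alpha,1/\beta\},\qquad v\in V_0. \tag{7}$$

Then choose $\eta>0$ so small that

$$(1-\eta)^{-N}\le1+\frac\theta8,\qquad c_0:=1-\frac{r_*\beta}{(1-\eta)\min_\nu r_\nu}>0. \tag{8}$$

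Suppose that $\mathcal S_\alpha$ is dense in a nonempty open set $U_0$, and take $U,k_0,M,\bar\mu$ from Statement 5. For a problem in $U\cap\mathcal G$ and $k\ge k_0$, Statement 2, applied to an interval of index $M$ with $K\le\beta\bar\mu$, gives

$$R^k\ge c_0\Delta-C(\zeta-z_M^*)_+,\qquad C=\frac4{(1-\eta)\bar\mu}. \tag{9}$$

Here $\Delta$ is the $N$-th root of the length of that interval.

*1. Locating all future records.* Take $g^0\in U\cap\mathcal G$ and $\delta>0$ such that the closed ball of radius $3\delta$ about $g^0$ lies in $U$. Put $\sigma=\delta/(2HL_M)$, and choose $k_1\ge k_0$ with $R^{k_1}(g^0)<c_0\sigma$. For a small $\tau>0$, the problem $g=(1-\tau)g^0$ satisfies

$$g\in\mathcal G_{k_1},\qquad \|g-g^0\|<\delta,\qquad M^{k_1}(g)=M,\qquad R^{k_1}(g)<c_0\sigma.$$

Let $\bar z$ be its record at iteration $k_1$, attained at the trial point $w$. Let $W$ be the closed $2H\sigma$-neighborhood in $D$ of the images of the trials of index $M$ in $\Pi_{k_1}(g)$. Then $g_M\ge\bar z-\delta$ on $W$.

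Call a sequence $f^i\in U\cap\mathcal S_\alpha$ *admissible* if $\Pi_{k_1}(f^i)\to\Pi_{k_1}(g)$. For such a sequence, let $w_i\to w$ be the trial point with the same number as $w$. We claim the following.

(∗) For large $i$, if a trial of index $M$ anywhere in the run for $f^i$ has value at most the record of iteration $k_1$, then its image lies in $W$.

This is clear for the first $k_1$ trials. A later such trial $x$, with value $\zeta$, lies in an interval of iteration $k_1$ that is eventually divided. By Statement 5, that interval has index $M$. By (6), its ends of index $M$ satisfy $z_j\le\zeta+\bar\mu|x_j-x|^{1/N}$, since these pairs enter the estimate later. Now (9), used at iteration $k_1$, gives

$$c_0\Delta\le R^{k_1}(f^i)<c_0\sigma.$$

So $y(x)$ is within $H\sigma$ of the image of an end of index $M$. For large $i$, this image is within $H\sigma$ of the corresponding image for $g$. This proves (∗).

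*2. Flattening the problem near the record point.* Put $\tilde g_M=\operatorname{med}(g_M,\bar z,g_M+\delta)$, and $\tilde g_\nu=g_\nu$ for $\nu\ne M$. The problem $\tilde g$ agrees with $\Pi_{k_1}(g)$, its components are $(1-\tau)L_\nu$-Lipschitz, and $\tilde g_M\ge\bar z$ on $W$.

Choose $d>0$ such that $d\max_\nu L_\nu\le\delta$, $d<H(1-w)^{1/N}$, and $d\le\tau\|y^j-y(w)\|$ for every image $y^j\ne y(w)$ in $\Pi_{k_1}(g)$. With $e(y)=(\|y-y(w)\|-d)_+$, define

$$h_\nu=\operatorname{med}\big(g_\nu(y(w))-L_\nu e,\ \ \tilde g_\nu,\ \ g_\nu(y(w))+L_\nu e\big).$$

Then $\|h-\tilde g\|\le\delta$, so $h\in U$. The last condition on $d$ ensures that $h$ agrees with $\Pi_{k_1}(g)$. Moreover, $h_M\ge\bar z$ on $W$, and $h_\nu=g_\nu(y(w))$ on

$$B=\{y\in D:\ \|y-y(w)\|<d\}.$$

No constraint of $g$ vanishes at $y(w)$. Hence, for every problem close to $h$, all points with images in $B$ have index $M$.

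Statement 4 gives an admissible sequence $\tilde f^i\to h$. By (∗), its records from iteration $k_1$ on are at least $\bar z-o(1)$, uniformly in $k$. Apply (9) to the interval with left end $w_i$, taking $x=w_i$, $K=\bar\mu$, and $\zeta$ equal to the value at $w_i$. We get $R^k\ge c_0\Delta-o(1)$.

Thus, for large $i$, we have $R^k\ge c_0d/(4H)$ as long as this interval has $\Delta\ge d/(2H)$. By Statement 1(a,b), this lasts for a number of iterations bounded independently of $i$. So there is a fixed $k_2>k_1$ at which $\Delta<d/(2H)$ for all large $i$. By the choice of $d$, the right end of the interval is then a trial point.

Pass to a subsequence along which $\Pi_{k_2}(\tilde f^i)\to\Pi$ and this right end tends to a point $q_0$. Then $q_0>w$ by Statement 1(a), and $y([w,q_0])\subset B$. The problem $h$ agrees with $\Pi$. Let $Z$ be the finite set of images of the points of $\Pi$.

*3. Inserting a bump and a cone.* Put $q_l=w+2^{-l}(q_0-w)$. These points have infinitely many different images. So there are $j<p$ with

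$$y(q_j)\notin Z,\qquad y(q_p)\notin Z\cup\{y(q_0),\dots,y(q_{p-1})\}.$$

Let $\omega(y)=(a-\|y-y(q_j)\|)_+$, where $a>0$ is so small that the support of $\omega$ lies in $B$ and misses $Z$ and $y(q_p)$. Put

$$A=\frac1{2s_M\bar\mu^N}\sum_{l=0}^{p-1}2^{l+1-p}\,\omega(y(q_l))^N>0.$$

For large $n$, choose a segment $I_n$ of level $n$ inside $[q_p-2^{1-Nn},q_p]\subset(w,q_0)$. Put $u_n=T_{I_n}u_0$ and $V_n=T_{I_n}V_0$. Write the midpoint of $V_n$ as $q_p-\xi_n2^{-Nn}$, so that $0<\xi_n\le2$. Define

$$b_n=2^{-n}(\xi_n/A)^{1/N},\qquad \psi_n(y)=\big(H2^{-n}-\|y-y(u_n)\|\big)_+.$$

Let $\lambda_\nu=L_\nu$ for $\nu<M$, and $\lambda_M=\min\{L_M,\beta\bar\mu/H\}$. Define

$$h_\nu^n=h_\nu-\lambda_\nu\psi_n\ \ (\nu<M),\qquad h_M^n=h_M-\lambda_M\psi_n+b_n\omega,\qquad h_\nu^n=h_\nu\ \ (\nu>M).$$

Let $B_n$ be the closed ball in $D$ of radius $H2^{-n}$ about $y(u_n)$. These balls shrink to $y(q_p)$. For large $n$, the ball $B_n$ lies in $B$ and misses $Z$, the support of $\omega$, and fixed neighborhoods of $y(q_0),\dots,y(q_{p-1})$. Also $b_n\le\lambda_M$.

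The two perturbations thus have disjoint supports inside the set where $h$ is constant. Hence, for large $n$, the problem $h^n$ lies in $U$ and agrees with $\Pi$, and $h_M^n$ is $\lambda_M$-Lipschitz on $B$. With $\bar z_n=h_M^n(y(u_n))=\bar z-\lambda_MH2^{-n}$, we have

$$h_M^n\ge\bar z_n\ \text{ on }W,\qquad h_M^n\ge\bar z\ \text{ on }W\setminus B_n. \tag{10}$$

For each such $n$, Statement 4 gives problems $f^i\in U\cap\mathcal S_\alpha$, depending on $n$, with $f^i\to h^n$ and $\Pi_{k_2}(f^i)\to\Pi$. This sequence is admissible. By (∗) and (10), for large $i$,

$$z_M^*\ge\bar z_n-\|f^i-h^n\|\quad\text{at every iteration }k\ge k_1. \tag{11}$$

*4. Steering a trial to $V_n$.* In the run for $f^i$, let $q_{0,i}>q_{1,i}>\cdots$ be the successive right neighbors of $w_i$, starting at iteration $k_2$. We take $n$ large first, and then $i$ large.

For $l<p$, the interval $[w_i,q_{l,i}]$ has length at least $\gamma^p(q_0-w)/2$, and both its ends have index $M$. Their values and the record differ from $\bar z$ by $O(2^{-n}+\|f^i-h^n\|)$. By (6), both $R_{r_M}$ and $R_{s_M}$ differ from $\Delta$ by a quantity of the same order, for as long as the interval exists. Since $R^k\to0$, the interval is eventually divided. By induction, $q_{1,i},\dots,q_{p,i}$ all exist. The parameter used in (3) for these divisions equals $s_M$: either $\rho_M>1$ and $\rho_MR_{s_M}>R_{r_M}$, or $r_M=s_M$.

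Pass to a subsequence in $i$ along which $q_{l,i}\to q_l^n$ for $l\le p$, and the estimates used in these divisions tend to numbers $\mu_{n,l}\in[(1-\eta)\bar\mu,\bar\mu]$. Then $q_0^n=q_0$, and (3) gives

$$q_{l+1}^n=\frac{w+q_l^n}2-\frac{\operatorname{sign}\chi_{n,l}}{2s_M}\left(\frac{|\chi_{n,l}|}{\mu_{n,l}}\right)^N,\qquad \chi_{n,l}=h_M^n(y(q_l^n))-\bar z.$$

Since $\chi_{n,l}=O(2^{-n})$, we have $q_l^n\to q_l$ as $n\to\infty$. So for large $n$ and $l<p$, the image $y(q_l^n)$ is outside $B_n$, and $\chi_{n,l}=b_n\omega(y(q_l^n))$. Summing the recurrence yields

$$2^{Nn}(q_p-q_p^n)=\frac{\xi_n}{A}\sum_{l=0}^{p-1}2^{l+1-p}\,\frac{\omega(y(q_l^n))^N}{2s_M\mu_{n,l}^N}.$$

By (8), the right side differs from $\xi_n$ by at most $\theta/4+o(1)$ as $n\to\infty$. The half-length of $V_n$ is $2^{-Nn}\theta/2$. Therefore $q_p^n\in V_n$ for large $n$.

Fix such an $n$ for which also $2H2^{-n}<1-\alpha$. Put $u=u_n$ and $v=q_p^n$.

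*5. The contradiction.* For large $i$ and all $k\ge k_2$, an interval containing $u$ lies in $[w_i,q_{0,i}]$. Its ends have images in $B$, and their values satisfy

$$z_j\le\bar z_n+\|f^i-h^n\|+\lambda_MH|x_j-u|^{1/N}.$$

Since $\lambda_MH\le\beta\bar\mu$, inequalities (9) and (11) give

$$R^k\ge c_0\Delta-2C\|f^i-h^n\|.$$

In each run $R^k\to0$. So the runs contain trial points $u^i$ of index $M$ with $u^i\to u$.

The pair $u^i,q_{p,i}$ enters the estimate for every tracked $\nu$. Since $u,v\in I_n$, we have $y(v)\in B_n$. By (7) and the invariance of $\kappa$,

$$\liminf_i\hat\mu_\nu^\infty(f^i)\ge\frac{|h_\nu^n(y(v))-h_\nu^n(y(u))|}{|v-u|^{1/N}}=\lambda_\nu\kappa(u,v)>\lambda_\nu H\max\{\alpha,1/\beta\}.$$

If $\lambda_M=\beta\bar\mu/H$, this gives $\hat\mu_M^\infty(f^i)>\bar\mu$ for large $i$, contrary to (6). Hence $\lambda_M=L_M$. Therefore $\hat\mu_\nu^\infty(f^i)>\alpha HL_\nu$ for every tracked $\nu$ and all large $i$.

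Finally, the value at $u^i$ tends to $\bar z_n<\bar z$. By Statement 1(d), for large $i$ every limit point of the run is a limit of images of trials of index $M$ with values below $(\bar z+\bar z_n)/2$. By (∗) and (10), all these images lie in $B_n$, whose diameter is less than $1-\alpha$.

Thus $f^i\notin\mathcal S_\alpha$ for large $i$, which contradicts the choice of $f^i$. ∎

We can now prove the main result.

**Theorem 2.** Fix a curve as in Section 2, a first trial point, positive reserves, and parameters with

$$r_\nu^{glob}>2^{2-1/N},\qquad 1<r_\nu^{loc}\le r_\nu^{glob},\qquad 1\le\nu\le m+1.$$

Then the following assertions hold for every positive vector $L$ of Lipschitz bounds.

1. IA-DL$^+$ solves every problem in an open dense subset of $\mathcal P_\epsilon$. For each of these problems, $\varphi_k^*\le\varphi(y_\epsilon)+O(k^{-1/N})$.
2. On a residual subset of $\mathcal P_\epsilon$, the whole sequence $\{y^k\}$ of IA-DL$^+$ converges to a point of $Y_\epsilon$, and $\mu_\nu^k\to K_\nu=HL_\nu$ for all $1\le\nu\le m+1$.
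3. For $m=0$, assertions 1 and 2 hold for the unmodified IA-DL. For any $m$, there is a residual subset of $\mathcal P_\epsilon$ on which the sequence of IA-DL converges, and on which the problem is solved provided only that the constraint estimates satisfy (5).

*Proof.* For either algorithm, Statement 6 shows that

$$\mathcal R=\mathcal G\setminus\bigcup_{n\ge2}\mathcal S_{1-1/n}$$

is residual in $\mathcal P$. Since $\mathcal P_\epsilon$ is the closure of its interior, $\mathcal R\cap\mathcal P_\epsilon$ is residual, and hence dense, in $\mathcal P_\epsilon$. For a problem in this set, $\{y^k\}$ has exactly one limit point in the compact set $D$, so it converges. For each tracked $\nu$,

$$HL_\nu\le\hat\mu_\nu^\infty\le K_\nu\le HL_\nu.$$

Since $r_\nu>r_*$, inequality (5) holds for all tracked indices.

For IA-DL$^+$, these are all the indices in (5). By Theorem 1 the problem is solved and $M^\infty=m+1$. This proves assertion 2.

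For each such problem there is therefore a finite $k$ with

$$r_\nu\hat\mu_\nu^k>r_*HL_\nu,\qquad 1\le\nu\le m+1.$$

The problem lies in $\mathcal G_k$, so these inequalities hold throughout a neighborhood of it. The estimates $\hat\mu_\nu^k$ do not decrease, and $K_\nu\le HL_\nu$ on $\mathcal P$. Hence Theorem 1 applies to every problem of $\mathcal P_\epsilon$ in this neighborhood. The union of these neighborhoods gives assertion 1.

For $m=0$ the two algorithms coincide. For IA-DL in general, the index $m+1$ occurs in (5) only when $M^\infty=m+1$, and it is then tracked. This proves assertion 3. ∎

**Note 3.** Assertion 1 is not confined to nonsmooth functions. An open dense set meets any dense subclass in a relatively open dense set. So the assertion also holds, in the same metric, within the smooth problems of $\mathcal P_\epsilon$ and within the polynomial ones.

## 5 Examples

The examples show that the exceptional set and the change in Step 2 cannot be removed from Theorem 2, and that a lower bound on the parameters is needed.

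**Example 1. Exceptions exist for every deterministic method using only function values.** This is the argument of [5,10]. Suppose that the method solves a problem with $m=0$ and a nonconstant objective. Then its trials avoid some ball. Lowering the objective sufficiently inside that ball gives a Lipschitzian problem, possibly with a larger constant, on which the method makes the same trials and misses the minimum.

**Example 2. With constraints, the unmodified IA-DL fails on an open set, for any parameters.** Let $N=m=1$ and $x^1=1/2$. Take $L_1=30r_2(r_1+2\epsilon_1)$, $L_2=3$, and

$$g_1(y)=\max\{-2\epsilon_1,\ r_1-L_1|y-1/2|\},\qquad \varphi(y)=\min\{y,\ 2-3y\}.$$

Consider any problem in $\mathcal P$ at distance less than $\min\{\epsilon_1,1/80\}$ from this one. The point $x^1$ is infeasible, and $x^2=1/4$. All points at distance at least $1/(30r_2)$ from $1/2$ satisfy $g_1\le-\epsilon_1$.

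From the second iteration on, as long as $x^1$ is the only infeasible trial, we have $\mu_1=1$, and $[1/2,1]$ has a negative characteristic. An interval $[x,1/2]$ with a feasible end $x\ge3/8$ has $z-z_2^*\ge1/10$, and $\mu_2\le3$. So it is divided only if its length exceeds $1/(15r_2)$, and its midpoint is then feasible.

By induction, all further trials are feasible and lie in $[0,1/2]$, where $\varphi>-1/80$. But $\varphi(y_\epsilon)\le\varphi(1)<-79/80$, so the problem is not solved.

**Example 3. The bound in (2) cannot be lowered below 2 in any dimension.** Let $m=1$ and $r_2<2$. We construct $x^1$, $L$ and an open set of problems that IA-DL$^+$ does not solve.

Call $x$ *simple* if it is the only preimage of $y(x)$. Almost every point is simple. Indeed, a point of $D$ with several preimages lies on a dyadic coordinate hyperplane, and the segments of level $n$ whose cubes meet a given hyperplane of this kind have total length at most $2^{1-n}$.

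Fix $H'$ with $r_2H/2<H'<H$, and a simple point in $(0,1/4)$. By self-similarity, arbitrarily near this point there are simple points $q\ne x^*$ with $\kappa(q,x^*)>H'$, such that all rational multiples of $q$ in $(0,1)$ are simple. Let $\ell=q/i$, where $i$ is the largest odd integer with $q/i>|q-x^*|$. Choose $x^1=2^j\ell\in[1/2,1)$. If the pair is close enough to the fixed point, then $0<q-\ell<q+\ell<1/2$ and

$$d:=\|y(q)-y(x^*)\|>\tfrac12r_2H\ell^{1/N},\qquad \|y(x^1)-y(q)\|\ge2d.$$

Repeated bisection leads from $[0,x^1]$ to $[q-\ell,q+\ell]$. Let $E$ be the set of ends of the intervals in this chain, other than 0 and $x^1$. Put $F=\{y(x^1),y(q),y(x^*)\}$. Choose $a>0$ so small that:

- $d-a>\frac12r_2H\ell^{1/N}$;
- $\operatorname{dist}(y(E),F)>a$;
- the closed ball of radius $a$ about $y(x^*)$ has its preimage in $(q-\ell,q+\ell)\setminus\{q\}$.

Take $L_1=(1+2\epsilon_1)/a$, $L_2=1$, and

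$$g_1(y)=1-L_1\big(a-\operatorname{dist}(y,F)\big)_+,$$

$$\varphi(y)=\max\big\{d-a-\|y-y(q)\|,\ \min\{0,\|y-y(x^*)\|-a\}\big\}.$$

The objective equals $0$, $d-a$ and $-a$ at $y(x^1)$, $y(q)$ and $y(x^*)$ respectively. It is nonnegative outside the ball.

Consider problems tending to this one. The point $x^1$ is feasible, and points near $E$ have $g_1=1+o(1)$. Once such a point has been tried, $\mu_1\ge1/2$. Hence each interval of the chain, if it is ever divided, is divided within $o(1)$ of its midpoint. If the last one is divided, the new point is feasible, and from then on both parts have characteristics at most

$$2\ell^{1/N}-\frac{4(d-a)}{r_2H}+o(1)<0.$$

In every case no trial enters the ball, so all limit points have $\varphi\ge-o(1)$. On the other hand, $y(x^*)$ satisfies the reserve, so $\varphi(y_\epsilon)\le-a+o(1)$. Thus no sufficiently close problem is solved.

## 6 Conclusion

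The convergence theorem for the index method with dual estimates rested on an inequality between the computed estimates and the unknown Lipschitz constants. For a self-similar curve and fixed positive reserves, and with all computed values used in the estimates, it can be replaced by $r_\nu^{glob}>2^{2-1/N}$ outside a nowhere dense subset of each class $\mathcal P_\epsilon$. One choice of parameters serves all Lipschitz bounds. On a residual subset, the trials converge to a single point and the estimates become exact in the limit.

The result is topological. It gives no probability of success, does not certify an individual run, and does not bound the time at which the estimates become adequate. The least admissible bound on the parameters is 2 for $N=1$. For $N\ge2$ it lies between $2$ and $2^{2-1/N}$, and we have not determined it.
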